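# CUMULATIVE SUMS, ADJACENT MINORS, AND LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Chen, Dinwoodie, Dobra, and Huber on logistic regression with one equally spaced covariate. Differences of adjacent minors connect all tables with the same sufficient statistics and the same positive column sums. When some column sums are zero, it is enough to allow the value $-1$ in the bottom cell of those columns. The proof uses cumulative sums and one extremal choice of a column, and it also gives the exact length of a shortest path.

*Key words and phrases.* Contingency table, Markov chain, logistic regression, height function.

## 1. Introduction

This note gives an elementary proof that a known Markov chain for logistic regression is irreducible.

Exact conditional tests for this model average over the $2\times c$ tables that share their column sums and two linear statistics with the data. A Markov basis that serves for all column sums is very large. Theorem 3.1 of Chen, Dinwoodie, Dobra, and Huber (2005) says that $\binom{c-1}{2}$ simple moves suffice if the column sums are positive, and that a small enlargement of the state space takes care of empty columns. Their argument is an outline, based on dividing by adjacent minors in two term orders alternately.

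The closest earlier work is the detailed proof of Hara, Takemura, and Yoshida (2010, §2), which has three stages. A lemma finds a sign pattern in the difference of two tables. A larger family of moves, which shift two counts in opposite directions across a common gap of any size, is then shown to reduce the $L^1$ distance. Finally these moves are replaced by the original ones through an induction on the gap, with cases according to which nearby cells are empty. Algebraic methods for connectivity with positive margins are developed in Chen, Dinwoodie, and Yoshida (2010) and in Kahle, Rauh, and Sullivant (2014).

The proof in §3 is also a distance reduction, in the manner of Takemura and Aoki (2005), but it measures the distance between the *cumulative sums* of the top rows. In these coordinates a move lowers one entry by 1 and raises another by 1, and the two entries can be found one after the other by the same rule. No auxiliary family of long moves, case analysis, or Gröbner basis is needed, and no outside result is used. The path obtained is a shortest one.

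The ingredients have precedents. Chen *et al.* (2005) already split a move into two adjacent minors and treat an empty column as a column with sum 1. Cumulative sums are one-dimensional height functions, as in Thurston (1990) and Propp (1993), and their $L^1$ distance is the usual transportation distance on a line. Lemma 3.1 below is a form of the standard step that pushes one height function toward another at an extremal site. For this step see Proposition 1.9 and Example 1.1 of Propp (1993), and for potentials with general bounds see Felsner and Knauer (2009). The contribution here is the observation that two such steps prove the whole theorem.

## 2. Notation and Examples

Fix integers $t_1,t_2$ and a vector $\mathbf c=(c_k)_{1\le k\le c}$ of nonnegative integers. Consider the $2\times c$ integer tables $\mathbf z$ with

$$\sum_{k=1}^c z_{1,k}=t_1,\qquad \sum_{k=1}^c k\,z_{1,k}=t_2,\qquad z_{1,k}+z_{2,k}=c_k\quad(1\le k\le c).$$

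The set $S_0$ consists of those with no negative entry. The set $S_1\supset S_0$ is defined in the same way, except that $z_{2,k}=-1$ is permitted when $c_k=0$.

The top row $\mathbf u=(u_1,\dots,u_c)$ determines the table, so we identify the two. For an integer vector $\mathbf b$ of upper bounds, put

$$B(\mathbf b):=\{\mathbf u\in Z^c: 0\le u_k\le b_k \text{ for all } k\},$$

$$S(\mathbf b):=\Big\{\mathbf u\in B(\mathbf b): \sum_k u_k=t_1,\ \sum_k k\,u_k=t_2\Big\}.$$

Since the bottom entries are $c_k-u_k$, we have

$$S_0=S(\mathbf c),\qquad S_1=S(\mathbf b)\ \text{ with } b_k=\max\{c_k,1\}. \tag{1}$$

Let $\mathbf e_1,\dots,\mathbf e_c$ be the unit vectors, and let $\mathbf a_i:=\mathbf e_{i+1}-\mathbf e_i$ for $1\le i<c$. This is the top row of an adjacent minor, and it carries one count from column $i$ to column $i+1$. The collection $M$ of Chen *et al.* consists of the increments with top row

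$$\mathbf e_p-\mathbf e_{p+1}-\mathbf e_{q-1}+\mathbf e_q=\mathbf a_{q-1}-\mathbf a_p,\qquad 1\le p,\quad p+2\le q\le c,$$

and the negative of this as bottom row. They are used with either sign, so the *moves* are exactly the vectors

$$\mathbf a_i-\mathbf a_j,\qquad 1\le i,j<c,\quad i\ne j.$$

Every move preserves $\sum u_k$ and $\sum k\,u_k$. The Markov chain on $S(\mathbf b)$ proposes each move with positive probability, and stays where it is if the result lies outside $S(\mathbf b)$. It is irreducible when any two points are joined by a path of moves inside $S(\mathbf b)$.

To compare a vector $\mathbf u$ with a target $\mathbf v$, define

$$D_k=D_k(\mathbf u,\mathbf v):=\sum_{l=1}^k (u_l-v_l),\qquad \Delta(\mathbf u,\mathbf v):=\sum_{k=1}^c|D_k|.$$

Then $\Delta(\mathbf u,\mathbf v)=0$ only if $\mathbf u=\mathbf v$. Moreover,

$$\text{adding } \mathbf a_i \text{ to } \mathbf u \text{ lowers } D_i \text{ by } 1 \text{ and changes no other } D_k. \tag{2}$$

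**Example 2.1** (Choice of Distance). Take $\mathbf c=(1,1,2,1,1)$, $t_1=2$, and $t_2=6$. The points of $S_0$ are

$$\mathbf u=(1,0,0,0,1),\qquad \mathbf w=(0,1,0,1,0),\qquad \mathbf v=(0,0,2,0,0).$$

Any two of these rows are at $L^1$ distance 4, and $\mathbf v-\mathbf u$ is not a move. Thus no single move brings $\mathbf u$ and $\mathbf v$ closer in the entrywise $L^1$ distance, and a direct induction on that distance fails. Along the path $\mathbf u,\mathbf w,\mathbf v$, however, $\Delta(\,\cdot\,,\mathbf v)$ takes the values $4,2,0$.

## 3. Logistic Regression

We first show that a single count can always be shifted toward the target.

**Lemma 3.1.** Assume $b_k\ge1$ for all $k$, and let $\mathbf u,\mathbf v\in B(\mathbf b)$ satisfy $\sum u_k=\sum v_k$.

(a) If some $D_k$ is positive, there is an $i<c$ with $D_i>0$ and $\mathbf u+\mathbf a_i\in B(\mathbf b)$.

(b) If some $D_k$ is negative, there is a $j<c$ with $D_j<0$ and $\mathbf u-\mathbf a_j\in B(\mathbf b)$.

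*Proof.* (a) The first $k$ with $D_k>0$ has $u_k>v_k\ge0$. So we may let $i$ be the **last** index with both $D_i>0$ and $u_i>0$. Since $D_c=0$, we have $i<c$. If $u_{i+1}=b_{i+1}$, then $u_{i+1}>0$ and $D_{i+1}=D_i+b_{i+1}-v_{i+1}>0$, contrary to the choice of $i$. Hence $u_i>0$ and $u_{i+1}<b_{i+1}$, which says that $\mathbf u+\mathbf a_i\in B(\mathbf b)$.

(b) Apply (a) to $\mathbf b-\mathbf u$ and $\mathbf b-\mathbf v$. This reflection preserves $B(\mathbf b)$ and reverses the sign of every $D_k$. □

**Theorem 3.1.** Assume $b_k\ge 1$ for all $k$. Then any $\mathbf u,\mathbf v\in S(\mathbf b)$ are joined inside $S(\mathbf b)$ by a path of $\Delta(\mathbf u,\mathbf v)/2$ moves, and no path is shorter.

In particular, for arbitrary column sums, the moves $M$ join any two tables of $S_0$ by a path in $S_1$. If every column sum is positive, the chain is irreducible on $S_0$.

*Proof.* The two linear constraints give

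$$\sum_{k=1}^c D_k=\sum_{l=1}^c (c+1-l)(u_l-v_l)=0.$$

So if $\mathbf u\ne\mathbf v$, the $D_k$ take both signs. Part (a) of the lemma gives an $i$ with $D_i>0$ and $\mathbf u+\mathbf a_i\in B(\mathbf b)$. This step preserves the total, and by (2) it does not change which $D_k$ are negative. Part (b), applied to $\mathbf u+\mathbf a_i$ and $\mathbf v$, therefore gives a $j$ with $D_j<0$ and

$$\mathbf u+\mathbf a_i-\mathbf a_j\in B(\mathbf b).$$

Here $i\neq j$, so $\mathbf a_i-\mathbf a_j$ is a move and the new point lies in $S(\mathbf b)$. By (2), $\Delta$ has fallen by exactly 2. Repeating, we reach $\mathbf v$ after $\Delta(\mathbf u,\mathbf v)/2$ moves. No path is shorter, because by (2) a move changes $\Delta$ by at most 2.

The last two assertions follow from (1), with $b_k=\max\{c_k,1\}$ and with $b_k=c_k$ respectively. □

Cumulative sums lie between $0$ and $t_1$, and $D_c=0$, so the path has at most $(c-1)t_1/2$ moves. This improves the bound $c^2t_1$ stated by Chen *et al.* (2005). Their Proposition 3.1, in which every bottom entry may fall to $-1$, is the case $b_k=c_k+1$ of the theorem.

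**Example 3.1** (An Empty Column). Take $\mathbf c=(2,3,0,1)$, $t_1=3$, and $t_2=6$, as in §4 of Chen *et al.* (2005). The only points of $S_0$ are $\mathbf u=(2,0,0,1)$ and $\mathbf v=(0,3,0,0)$. Here $(D_k)=(2,-1,-1,0)$, so two moves are needed and every connecting path must leave $S_0$. With $\mathbf b=(2,3,1,1)$, the proof selects $(i,j)=(1,3)$ and then $(i,j)=(1,2)$. The resulting path in $S_1$ is

$$\begin{array}{|c|c|c|c|}\hline 2&0&0&1\\\hline 0&3&0&0\\\hline\end{array}\ \longrightarrow\ \begin{array}{|c|c|c|c|}\hline 1&1&1&0\\\hline 1&2&-1&1\\\hline\end{array}\ \longrightarrow\ \begin{array}{|c|c|c|c|}\hline 0&3&0&0\\\hline 2&0&0&1\\\hline\end{array}\ .$$
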